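\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\sc A short proof of the large and moderate deviations\\[2mm]
principles for recursive kernel estimators\\[2mm]
of a density and its derivatives}

\vspace{1cm}

{\bf Abstract:}\ \parbox[t]{11cm}{\small
We give a short proof of the uniform large and moderate deviations principles
of Mokkadem, Pelletier and Thiam for recursive kernel estimators. Their covering
and truncation arguments are replaced by a single Markov inequality, integrated
over space. This gives the exact rate on bounded and unbounded sets alike, with
no moment condition on the density. Their pointwise principles are obtained
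along the way, except that one of them needs a condition on the bias, as an
example shows.}
\end{center}

\vspace{0.5cm}
\noindent{\bf Key words and phrases:}\\
Recursive kernel estimation; Density derivatives; Uniform large and moderate
deviations; Salem--Zygmund argument

\section{Introduction}

Consider independent observations $X_1,X_2,\ldots$ drawn from a bounded density
$f$ on $\R^d$. Given a kernel $K$ and bandwidths $h_n>0$, the recursive
estimator of Wolverton and Wagner (1969) and Yamato (1971) is
\[
f_n(x)=\frac1n\sum_{i=1}^n\frac1{h_i^d}K\Big(\frac{x-X_i}{h_i}\Big).
\]
For a multi-index $\alpha\in\mathbb N^d$, possibly zero, the partial derivative
$\partial^\alpha f$ is estimated by $\partial^\alpha f_n$.

The deviations of the nonrecursive estimator were studied by Louani (1998), Gao
(2003), and Mokkadem, Pelletier and Worms (2005). Gao treats the supremum over
$\R^d$ without moment conditions, by empirical process methods. The results for
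$\partial^\alpha f_n$ are due to Mokkadem, Pelletier and Thiam (2006), cited
below as [MPT]. They find the exponential rate of the deviations of
$\sup_U|\partial^\alpha f_n-\partial^\alpha f|$ when $U$ is bounded or when $f$
has moments of all orders. If $U$ is unbounded and $f$ has only a moment of
order $\xi$, their upper and lower bounds differ by the factor $\xi/(\xi+d)$.
Their proof cuts space at an exponentially large radius, covers the inner part
by small balls, controls the location of the maximum in the outer part by the
tails of $f$ and $K$, and optimizes the radius. Slaoui (2013) extends this
proof, with the same loss, to estimators defined by stochastic approximation.

We use the following terminology. Real random variables $\zeta_n$ satisfy a
large deviations principle (LDP) with speed $b_n\to\infty$ and good rate function
$R:\R\to[0,\infty]$ if $R$ has compact level sets and
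\[
\liminf_{n\to\infty}b_n^{-1}\log\PP[\zeta_n\in O]\ge-\inf_OR,\qquad
\limsup_{n\to\infty}b_n^{-1}\log\PP[\zeta_n\in S]\le-\inf_SR
\]
for all open $O$ and closed $S$. An LDP for $v_n\zeta_n$ with $v_n\to\infty$ is
called a moderate deviations principle (MDP) for $\zeta_n$.

Our main aim is a short proof of the uniform theorems of [MPT]. We borrow an
idea from the work of Salem and Zygmund (1954) on random trigonometric
polynomials (see Kahane (1985), Chapter 6): a regular random function $Z$ stays
near its supremum on a small ball, so the supremum is controlled by $\int e^Z$.
On a set of infinite volume this integral has infinite mean. We therefore replace
the exponential by
\[
\varphi(t)=e^t-1-t\ \ge 0 .
\]
If $Z$ is centred and $L(x)=\log\E e^{Z(x)}$, then
$\E\varphi(Z(x))=e^{L(x)}-1\le L(x)e^{L(x)}$. For a kernel estimator, $L$ is
integrable over $\R^d$ simply because $f$ is. This observation takes the place of
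Lemmas 3 to 7 of [MPT], and it removes both the moment condition and the factor
$\xi/(\xi+d)$. No covering, truncation or empirical process inequality is used.

Our second aim is to treat all the pointwise principles together. As in [MPT],
we separate the bias, compute the limit of the log-Laplace transform, and later
deduce the uniform lower bound from the pointwise one. Here one integral formula
gives the limit for the density and its derivatives, at both scales. We quote
only textbook facts on regular variation and on real-valued LDPs, chiefly the
G\"artner--Ellis theorem.

\section{Assumptions and Results}

Set $m=|\alpha|$ and $p=d+2m$. When $m\ge1$, $f$ and $K$ are assumed throughout
to be $m$ times differentiable. We write $g=\partial^\alpha f$ and
$G=\partial^\alpha K$. Given a positive sequence $(v_n)$, let
\[
b_n=\frac1{v_n^2}\sum_{i=1}^nh_i^p,\qquad
D_n=v_n(\partial^\alpha f_n-g),\qquad
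Z_n=D_n-\E D_n,\qquad B_n=\E D_n .
\]
Thus $D_n$ is the normalized error, $Z_n$ its random part and $B_n$ its bias.

\subsection{Pointwise LDP and MDP}

The basic assumptions are as follows.
\begin{description}
\item (A1) $K$ is integrable and $\int K=1$; $G$ is bounded and integrable, and
$\int G^2>0$.
\item (A2) $h_n=h(n)$, where $h$ is regularly varying with exponent $-a$, and
$0<a<1/p$.
\item (A3) Either $v_n\equiv1$, or $v_n\to\infty$ and $b_n\to\infty$.
\end{description}
By (A2), $b_n\to\infty$ also when $v_n\equiv1$. The next assumption serves to
control the bias.
\begin{description}
\item (A4) For some integer $q\ge2$:\\
i) $\int\|z\|^q|K(z)|\,dz<\infty$, and the moments of $K$ of orders
$1,\ldots,q-1$ vanish;\\
ii) $v_nn^{-1}\sum_{i=1}^nh_i^q\to0$;\\
iii) $g$ is $q$ times differentiable, with bounded $q$-th differential.
\end{description}

We call $m=0$, $v_n\equiv1$ the \emph{Poisson case}, and every other case
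\emph{Gaussian}. Define
\[
\Lambda(u)=
\begin{cases}
\displaystyle(1-ad)\int_0^1\!\!\int_{\R^d}s^{-ad}\,
\varphi\Big(\frac{us^{ad}K(z)}{1-ad}\Big)\,dz\,ds
&\text{in the Poisson case,}\\[4mm]
\displaystyle\frac{u^2}{2(1-a^2p^2)}\int_{\R^d}G(z)^2\,dz
&\text{in the Gaussian case,}
\end{cases}
\]
and, for $y\ge0$,
\[
R_y(t)=\sup_{u\in\R}\{ut-y\Lambda(u)\}.
\]
Then $R_y(t)=yR_1(t/y)$ for $y>0$, while $R_0(0)=0$ and $R_0(t)=\infty$ for
$t\ne0$.

\paragraph{Remark}
These are the rate functions of [MPT]. In the Gaussian case,
$R_y(t)=(1-a^2p^2)t^2/(2y\int G^2)$ for $y>0$, so $R_{f(x)}$ is their
$J_{[\alpha],x}$. In the Poisson case, $\Lambda(u)=(1-ad)\psi(u)-u$ with their
function $\psi$, so $R_{f(x)}$ is their $I_x$.

\begin{theo}\label{point}\textbf{(Pointwise deviations)}\\
Assume (A1)--(A3), and let $f$ be continuous at $x$.
\begin{enumerate}
\item $Z_n(x)$ satisfies the LDP with speed $b_n$ and good rate function
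$R_{f(x)}$.
\item $D_n(x)$ satisfies this LDP if and only if $B_n(x)\to0$.
\item The latter condition holds under (A4). It also holds if $v_n\equiv1$ and
$g$ is bounded and continuous at $x$.
\end{enumerate}
\end{theo}

\subsection{Uniform LDP and MDP}

One more assumption is needed for the supremum.
\begin{description}
\item (A5) $G$ is H\"older continuous, and $(\log n)/b_n\to0$.
\end{description}

\begin{theo}\label{unif}\textbf{(Uniform deviations on an arbitrary set)}\\
Assume (A1)--(A5). Let $U\subset\R^d$ be nonempty and set $M=\sup_Uf$. If $U$ is
unbounded, assume that $f$ is uniformly continuous. Then, for every $\delta>0$,
\[
\lim_{n\to\infty}\frac1{b_n}\log
\PP\Big[\sup_{x\in U}v_n|\partial^\alpha f_n(x)-\partial^\alpha f(x)|
\ge\delta\Big]=-\min\{R_M(\delta),R_M(-\delta)\}.
\]
\end{theo}

\paragraph{Comment}
The hypotheses of [MPT] translate as follows. Their conditions on the kernel,
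(H1) and (H4), give (A1). Either of (H2) and (H3) gives (A2), and (H6) gives (A3).
Their (H7) gives (A4): the integrals $\int y_j^sK(y)\,dy_j$ in (H7)i) are taken
in the variable $y_j$, so mixed moments vanish too, by Fubini's theorem. Since
$\log(1/h_n)\sim a\log n$, (H9)i) and the first half of (H10) give (A5). Uniform
continuity of $f$ is their (H8)ii).

The limit in Theorem~\ref{unif} is their $-\tilde g_U(\delta)$. Hence
Theorem~\ref{unif} contains their Theorems 4 and 5 and their Corollary 1. It
closes the gap in their Theorem 5 and dispenses with the tail conditions (H8)i),
(H9)ii) and (H11)ii).

Theorem~\ref{point} contains their Theorems 1 and 3. Their Theorem 2 (the
pointwise LDP for $m\ge1$, $v_n\equiv1$) puts no global bound on $g$, and in this
generality it is false: Section 3.5 gives an example in which the bias does not
tend to zero. Part 2 of Theorem~\ref{point} proves that statement in all the
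cases where it is true, and these include every bounded $g$.

\section{Proofs}

We handle the two terms of $D_n=Z_n+B_n$ separately. The estimate of the bias
is classical.

\begin{prop}\label{bias}\textbf{(Convergence of \boldmath$B_n$)}\\
Assume (A1) and (A2). Under (A4), $\|B_n\|_\infty\to0$. If $v_n\equiv1$ and $g$
is bounded and continuous at $x$, then $B_n(x)\to0$.
\end{prop}

The random part is studied through
\[
\Lambda_n(x,u)=b_n^{-1}\log\E\exp\big(ub_nZ_n(x)\big),
\]
which is nonnegative by Jensen's inequality. For a nonempty set $U$ and $r>0$,
write $U_r=\{x:\operatorname{dist}(x,U)\le r\}$ and $F(r)=\sup_{U_r}f$.

\begin{lemma}\label{lap}\textbf{(Behaviour of \boldmath$\Lambda_n$)}\\
Assume (A1)--(A3) and fix $u\in\R$.
\begin{enumerate}
\item If $f$ is continuous at $x$, then $\Lambda_n(x,u)\to f(x)\Lambda(u)$.
\item $\sup_n\int_{\R^d}\Lambda_n(x,u)\,dx<\infty$.
\item If $F(r)\to M$ as $r\downarrow0$, and if $r_n\downarrow0$, then
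$\limsup_n\sup_{x\in U_{r_n}}\Lambda_n(x,u)\le M\Lambda(u)$.
\end{enumerate}
\end{lemma}

We prove the lemma in Section 3.1 and the two theorems in Sections 3.2 and 3.3.
Section 3.4 deals with the bias. The example in Section 3.5 is not needed for the
proofs. The letter $C$ denotes constants that may depend on $u$, but not on $n$,
$i$ or the point of $\R^d$ considered.

\subsection{Proof of Lemma \ref{lap}}

Put $\rho_n(s)=h_n/h_{\lceil ns\rceil}$ for $0<s\le1$, and
$c_n=(nh_n^p)^{-1}\sum_{i\le n}h_i^p$. The uniform convergence theorem, Potter's
bound and Karamata's theorem (Bingham, Goldie and Teugels (1987), Section 1.5)
give, respectively,
\begin{equation}\label{rv}
\rho_n(s)\to s^a,\qquad \sup_{n,s}\rho_n(s)<\infty,\qquad c_n\to\frac1{1-ap}.
\end{equation}
So $\varepsilon_n=c_nh_n^m/v_n$ has a limit $\varepsilon$, equal to $1/(1-ad)$ in
the Poisson case and to $0$ in the Gaussian case. The two cases differ only
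through this number.

We have $ub_nZ_n(x)=\sum_{i\le n}(W_i-\E W_i)$, where
$W_i=u\theta_iG((x-X_i)/h_i)$ and $\theta_i=b_nv_n/(nh_i^{d+m})$. Since
$b_nv_n^2=c_nnh_n^p$,
\begin{equation}\label{theta}
\theta_i=\varepsilon_n\Big(\frac{h_n}{h_i}\Big)^{d+m}\le C,\qquad
\frac{\theta_i^2h_i^d}{b_n}=\frac{c_n}n\Big(\frac{h_n}{h_i}\Big)^p\le\frac Cn .
\end{equation}
In particular $|W_i|\le C$. Hence $y_i=\E e^{W_i}-1$ stays bounded away from
$-1$, and $|y_i|\le C\,\E|W_i|\le C\theta_ih_i^d$, as $f$ is bounded and $G$ is
integrable. Moreover,
\[
\E\varphi(W_i)-\log\E e^{W_i-\E W_i}=y_i-\log(1+y_i)\in[0,Cy_i^2].
\]
Set $\Gamma_n(x)=b_n^{-1}\sum_{i\le n}\E\varphi(W_i)$. Summing over $i$ and using
\eqref{theta}, we get
\begin{equation}\label{comp}
0\le\Gamma_n(x)-\Lambda_n(x,u)\le\frac Cn\sum_{i=1}^nh_i^d\longrightarrow0 .
\end{equation}

Write $\varphi(t)=t^2\omega(t)$, where $\omega$ is continuous and positive, with
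$\omega(0)=1/2$. Since
$\E\varphi(W_i)=h_i^d\int\varphi(u\theta_iG(z))f(x-h_iz)\,dz$, the identities in
\eqref{theta} give
\begin{equation}\label{rep}
\Gamma_n(x)=\int_0^1\!\!\int_{\R^d}w_n(s,z)\,f(x-h_{\lceil ns\rceil}z)\,dz\,ds,
\end{equation}
where
\[
w_n(s,z)=c_n\,\rho_n(s)^p\,u^2G(z)^2\,
\omega\big(u\varepsilon_n\rho_n(s)^{d+m}G(z)\big).
\]
By \eqref{rv}, $0\le w_n(s,z)\le CG(z)^2$, and $w_n$ converges pointwise to
\[
w(s,z)=\frac{s^{ap}u^2G(z)^2}{1-ap}\,\omega\big(u\varepsilon s^{a(d+m)}G(z)\big).
\]
Substituting the value of $\varepsilon$ shows that $\iint w=\Lambda(u)$ in both
cases.

The three assertions now follow from \eqref{comp} and \eqref{rep}. Part 1 is
dominated convergence. Part 2 holds because
$\int\Gamma_n(x)\,dx=\iint w_n\le C\int G^2$. For Part 3, note that
$f(x-h_{\lceil ns\rceil}z)\le F(r_n+h_{\lceil ns\rceil}\|z\|)$ for all
$x\in U_{r_n}$. The right side is bounded, does not depend on $x$, and tends to
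$M$ for each $(s,z)$, so dominated convergence applies again. $\square$

\subsection{Proof of Theorem \ref{point}}

We use the G\"artner--Ellis theorem in the following form (Dembo and Zeitouni
(1998), Theorem 2.3.6). \emph{If $b_n\to\infty$ and
$b_n^{-1}\log\E e^{ub_n\zeta_n}$ converges on $\R$ to a finite differentiable
function, then $\zeta_n$ satisfies the LDP with speed $b_n$, and the Legendre
transform of the limit is its good rate function.}

The function $\Lambda$ is differentiable, with $\Lambda'(0)=0$. Indeed, in the
Poisson case the $u$-derivative of the integrand vanishes at $u=0$ and is bounded
by $CK(z)^2$, locally uniformly in $u$. Part 1 thus follows from Part 1 of
Lemma~\ref{lap}.

Adding a deterministic sequence that tends to zero preserves an LDP with good
rate function (ibid., Theorem 4.2.13). Conversely, $\Lambda(0)=\Lambda'(0)=0$
implies $R_{f(x)}(t)>0$ for $t\neq0$. So if $Z_n(x)$ and $D_n(x)$ both satisfy the
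LDP, they both tend to zero in probability, and their difference $B_n(x)$ tends
to zero. This proves Part 2. Part 3 is Proposition~\ref{bias}. $\square$

\subsection{Proof of Theorem \ref{unif}}

The density $f$ is differentiable, hence continuous. Whether or not $U$ is
bounded, $f$ is then uniformly continuous on $U_1$, so $F(r)\to M$ as
$r\downarrow0$. Also, since $\Lambda\ge0=\Lambda(0)$,
\begin{equation}\label{sign}
R_y(\sigma t)=\sup_{u>0}\{ut-y\Lambda(\sigma u)\}
\qquad(y\ge0,\ t>0,\ \sigma=\pm1).
\end{equation}

\subsubsection*{Upper bound}

Let $\beta\in\,]0,1]$ be a H\"older exponent of $G$. We have $v_n\le Cn$ by (A3),
and $\max_{i\le n}h_i^{-1}\le Ch_n^{-1}\le Cn$ by \eqref{rv} and (A2). Therefore
\[
|Z_n(x)-Z_n(x')|\le Cv_n\max_{i\le n}h_i^{-(d+m+\beta)}\|x-x'\|^\beta
\le Cn^{d+m+2}\|x-x'\|^\beta .
\]
This is at most $C/n$ when $\|x-x'\|\le r_n:=n^{-(d+m+3)/\beta}$.

Fix $\sigma=\pm1$ and $u>0$, and let $A_n^\sigma=\{\sup_U\sigma D_n\ge\delta\}$.
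On this event, some $x\in U$ has $\sigma D_n(x)\ge\delta-1/n$. The ball with
centre $x$ and radius $r_n$ lies in $U_{r_n}$, and on this ball
\[
\sigma Z_n\ge\delta_n:=\delta-\|B_n\|_\infty-(C+1)/n .
\]
By Proposition~\ref{bias}, $\delta_n\to\delta$; take $n$ so large that
$\delta_n>0$. The function $\varphi$ is nonnegative on $\R$ and increasing on
$[0,\infty[$. So, if $\kappa$ is the volume of the unit ball,
\[
\kappa r_n^d\,\varphi(ub_n\delta_n)\,\mathbf 1_{A_n^\sigma}
\le\int_{U_{r_n}}\varphi\big(\sigma ub_nZ_n(x)\big)\,dx .
\]
Take expectations. Using $\E Z_n(x)=0$, then $e^t-1\le te^t$ and Part 2 of
Lemma~\ref{lap}, we obtain
\begin{equation}\label{key}
\begin{split}
\kappa r_n^d\,\varphi(ub_n\delta_n)\,\PP[A_n^\sigma]
&\le\int_{U_{r_n}}\big(e^{b_n\Lambda_n(x,\sigma u)}-1\big)\,dx\\
&\le Cb_n\exp\Big(b_n\sup_{x\in U_{r_n}}\Lambda_n(x,\sigma u)\Big).
\end{split}
\end{equation}
Now $b_n^{-1}\log r_n\to0$ by (A5), and
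$b_n^{-1}\log\varphi(ub_n\delta_n)\to u\delta$. Part 3 of Lemma~\ref{lap} turns
\eqref{key} into
\[
\limsup_{n\to\infty}b_n^{-1}\log\PP[A_n^\sigma]\le-u\delta+M\Lambda(\sigma u).
\]
By \eqref{sign}, the infimum of the right side over $u>0$ is
$-R_M(\sigma\delta)$. The event $\{\sup_U|D_n|\ge\delta\}$ is the union of
$A_n^{+1}$ and $A_n^{-1}$, and the upper bound follows.

\subsubsection*{Lower bound}

If $M=0$, the claimed limit is $-\infty$ and we are done. Let $M>0$ and set
$J(\tau)=\min\{R_1(\tau),R_1(-\tau)\}$, so that the claimed limit is
$-MJ(\delta/M)$. Given $\tau>\delta/M$, choose $x\in U$ with $f(x)\tau>\delta$.
The open set $\{t:|t|>\delta\}$ contains $\pm f(x)\tau$, so Theorem~\ref{point}
gives
\[
\liminf_{n\to\infty}\frac1{b_n}\log\PP\Big[\sup_U|D_n|\ge\delta\Big]
\ge\liminf_{n\to\infty}\frac1{b_n}\log\PP\big[|D_n(x)|>\delta\big]
\ge-f(x)J(\tau)\ge-MJ(\tau).
\]
We conclude by letting $\tau\downarrow\delta/M$, once we know that $J$ is
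continuous on $]0,\infty[$.

This is clear in the Gaussian case. In the Poisson case, $K>0$ on a set of
positive measure, so $\Lambda(u)/u\to\infty$ as $u\to+\infty$. By \eqref{sign},
the convex function $R_1$ is then finite, hence continuous, on $]0,\infty[$. If
$K<0$ on a set of positive measure, the same holds on $]-\infty,0[$. Otherwise,
the inequality $\varphi(-t)\le\varphi(t)$ for $t\ge0$ gives
$\Lambda(-u)\le\Lambda(u)$ for $u>0$, and $J=R_1$ on $]0,\infty[$ by
\eqref{sign}. In either case $J$ is continuous. $\square$

\subsection{Proof of Proposition \ref{bias}}

Let $K_h=h^{-d}K(\cdot/h)$, so that
$\E\,\partial^\alpha f_n=n^{-1}\sum_{i\le n}(\partial^\alpha K_{h_i})*f$. We first
check that $(\partial^\alpha K_h)*f=K_h*g$, which needs proof only for $m\ge1$.
The functions $f$ and $K$ are of class $C^{m-1}$, and $g$ and $G$ exist everywhere
and are locally bounded. So $g$ and $G$ are also derivatives in the sense of
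distributions, and for every smooth compactly supported $\chi$,
\[
\chi*(\partial^\alpha K_h)*f=(\partial^\alpha\chi)*K_h*f=\chi*K_h*g .
\]
Fubini's theorem applies because either $g$ is bounded or, under (A4), $g$ is
continuous with $|g(y)|\le C(1+\|y\|^q)$ and $K$ has a moment of order $q$. In both
situations $(\partial^\alpha K_h)*f$ and $K_h*g$ are continuous, so they agree
everywhere. Consequently
\[
B_n(x)=\frac{v_n}n\sum_{i=1}^n\int_{\R^d}K(z)\,[g(x-h_iz)-g(x)]\,dz .
\]
Under (A4), Taylor's formula and the vanishing moments bound the $i$-th integral
by $Ch_i^q$ in absolute value, uniformly in $x$, and (A4)ii) gives the first
claim. If $g$ is bounded and continuous at $x$, the $i$-th integral tends to zero
by dominated convergence, and averaging gives the second. $\square$

\subsection{An example with unbounded bias}

Take $d=m=1$, $v_n\equiv1$, $x=0$, $h(t)=\lceil t^{1/8}\rceil^{-2}$ (so that
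$a=1/4<1/3$), and
\[
K(z)=\pi^{-1/2}e^{-z^2}+(1+z^2)^{-5/8}\sin z .
\]
Then $K'(z)=|z|^{-5/4}\cos z+O(|z|^{-9/4})$ for $|z|\ge1$. Choose a smooth
$\chi\ge0$, supported in $[-2\pi,2\pi]$, with
$\sum_{k\in\mathbb Z}\chi(y-2\pi k)=1$. Let $j_k=16^k$ and
\[
f(y)=c\,|y|^{5/4}\sum_{k\ge2}2^{-k}\chi(y-2\pi k)\big(1+\cos(j_k^2y)\big),
\]
where $c>0$ makes $\int f=1$. This density is smooth and bounded, and it vanishes
on $]-\infty,2\pi]$. All the hypotheses of Theorem 2 of [MPT] are met.

For any continuous $2\pi$-periodic function $P$, we have
$\int\chi(y-2\pi k)P(y)\,dy=\int_0^{2\pi}P$. So, uniformly over $h=j^{-2}$ with
$j\ge1$ an integer,
\begin{align*}
h^{-2}\,\E K'(-X_1/h)
&=j^{3/2}\int_{2\pi}^\infty y^{-5/4}\cos(j^2y)f(y)\,dy+O(1)\\
&=c\pi j^{3/2}\sum_{k\ge2}2^{-k}\mathbf 1_{\{j=j_k\}}+O(1).
\end{align*}
For $n=j_k^8$, the proportion of indices $i\le n$ with $h_i=j_k^{-2}$ is
$1-(1-1/j_k)^8\ge1/j_k$. As $f'(0)=0$, it follows that
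\[
B_n(0)\ge c\pi2^{-k}j_k^{1/2}-C=c\pi2^k-C\longrightarrow\infty .
\]
By Part 2 of Theorem~\ref{point}, $f_n'(0)-f'(0)$ does not satisfy the LDP stated
in Theorem 2 of [MPT].

\section*{References}
\small
\begin{description}
\item Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987).
\emph{Regular Variation}. Cambridge University Press.
\item Dembo, A. and Zeitouni, O. (1998).
\emph{Large Deviations Techniques and Applications}, 2nd edition. Springer.
\item Gao, F. (2003). Moderate deviations and large deviations for kernel density
estimators. \emph{J. Theoret. Probab.} 16, 401--418.
\item Kahane, J.-P. (1985). \emph{Some Random Series of Functions}, 2nd edition.
Cambridge University Press.
\item Louani, D. (1998). Large deviations limit theorems for the kernel density
estimator. \emph{Scand. J. Statist.} 25, 243--253.
\item Mokkadem, A., Pelletier, M. and Thiam, B. (2006). Large and moderate
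deviations principles for recursive kernel estimators of a multivariate density
and its partial derivatives. arXiv:math/0601429. (Statements and numbering refer
to this version.)
\item Mokkadem, A., Pelletier, M. and Worms, J. (2005). Large and moderate
deviations principles for kernel estimation of a multivariate density and its
partial derivatives. \emph{Aust. N. Z. J. Stat.} 47, 489--502.
\item Salem, R. and Zygmund, A. (1954). Some properties of trigonometric series
whose terms have random signs. \emph{Acta Math.} 91, 245--301.
\item Slaoui, Y. (2013). Large and moderate deviation principles for recursive
kernel density estimators defined by stochastic approximation method.
arXiv:1301.6392.
\item Wolverton, C.T. and Wagner, T.J. (1969). Asymptotically optimal
discriminant functions for pattern classification.
\emph{IEEE Trans. Inform. Theory} 15, 258--265.
\item Yamato, H. (1971). Sequential estimation of a continuous probability
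density function and mode. \emph{Bull. Math. Statist.} 14, 1--12.
\end{description}

\end{document}
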